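\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The topology of stable sets of minimum points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $r\ge 2$ be an integer and let $r\le s\le\infty$. We determine the compact polyhedra that are homeomorphic to the set of minimum points of a $C^s$-function, on some Euclidean space, with growth of order $r$ near this set. For $r\le3$ they are the finite disjoint unions of smoothable closed manifolds. For $r=4,5$, and for every $r\ge4$ when $s=\infty$, they are the polyhedra without free faces. For $r\ge6$ and finite $s$, all compact polyhedra occur.
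\end{abstract}

\maketitle

\section{Introduction}

Let $f\colon\R^n\to[0,\infty)$ be of class $C^r$, with zero set $\Sigma$. Ph\d{a}m \cite{Pham} studies when the points of $\Sigma$ remain local minima under every $C^r$-perturbation whose $r$th Taylor polynomials vanish along $\Sigma$. The criterion is the {\L}ojasiewicz inequality
\begin{equation}\label{growth}
f(x)\ \ge\ c\,\dist(x,\Sigma)^r\quad\text{near }\Sigma,\qquad c>0
\end{equation}
(see Remark~\ref{stability}). He then passes from $f$ to a polynomial, assuming that the $r$th Taylor polynomial of $f$ is constant along $\Sigma$. Together with \eqref{growth}, this assumption makes $\Sigma$ locally algebraic. We ask how much of this structure follows from stability alone. Two examples show what can be lost.

\begin{example}\label{first}
(i) Let $\varphi(x):=e^{-1/x}$ for $x>0$ and $\varphi(x):=0$ otherwise. The $C^\infty$-function $y^2(y-\varphi(x))^2$ satisfies \eqref{growth} with $r=4$. Its zero set has three half-branches at the origin, which is impossible for an analytic curve.

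(ii) The $C^7$-function $f:=(y^2-x^3)^2+x^6(y-|x|^{3/2})^2$ vanishes exactly on the curve $y=x^{3/2}$, $x\ge0$, which has an endpoint. Near the origin it satisfies \eqref{growth} with $r=6$. Indeed, $f\ge x^6+y^4$ for $x\le0$, while for $x>0$,
\[
f=(y-x^{3/2})^2\big((y+x^{3/2})^2+x^6\big)\ge c\,(y-x^{3/2})^6.
\]
\end{example}

Our main result, Theorem~\ref{main}, answers the question for compact polyhedra, up to homeomorphism and with no restriction on $n$. Singularities first appear at order four, where every polyhedron without free faces already occurs, with $f\in C^\infty$. A free face forces $r\ge6$, and it rules out \eqref{growth} for every $r$ if $f\in C^\infty$. Both obstructions are sharp: at order six every compact polyhedron occurs, with any prescribed finite smoothness.

The case $r=2$ is due to Rebjock and Boumal \cite{RB}, who show that $\Sigma$ is then a manifold; see \cite{Feehan} for analytic functions and \cite{BCR26} for a global realization problem. Growth of order four is used for algorithms in \cite{DDJ}. For $f\in C^\infty$, inequality \eqref{growth} is the one that defines {\L}ojasiewicz ideals \cite{Tougeron}. Thom \cite{Thom} proved that the zero set of such an ideal has a dense open set of smooth points; see also \cite{ElKhadiri}. That condition excludes no polyhedron, and we know of no earlier characterization of those that occur. The analogous problem for algebraic sets is the subject of \cite{AK,Sullivan}.

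Our obstructions use limits of rescaled sets, as in \cite{BL}. Our constructions start from the Stanley--Reisner equations of a complex and from Alexander's way of mapping an oriented triangulation onto a sphere \cite{Alexander}.

Section~\ref{prelim} collects the known facts that we need. Section~\ref{results} contains the theorem, its proof and its consequences.

\section{Preliminaries}\label{prelim}

\subsection{Notation and definitions}
We write $\B_t(x)$ for a closed ball, $\B$ for the closed unit ball, and $T^rf(q)$ for the $r$th Taylor polynomial of $f$ at $q$. The symbol $O(t^\infty)$ means $O(t^N)$ for every $N$.

Closed sets are said to converge if their distance functions converge locally uniformly. With this convergence, the closed subsets of $\R^n$ containing $0$ form a compact metrizable space \cite[Chapter~4]{RW}.

Simplicial complexes are finite and nonempty, and simplices are nonempty. The polyhedron of a complex $K$ is denoted by $|K|$. A \emph{free face} is a simplex that is a proper face of exactly one simplex. Near an interior point of a free face, $|K|$ is a manifold with nonempty boundary.

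\subsection{Semialgebraic sets and formal arcs}
We use Hardt's triviality theorem and the Puiseux expansions of semialgebraic functions of one variable \cite{BCR}. For fixed $n$ and $r$, let $\mathcal S$ be the closure of the family of sets $\{Q\le0\}\subset\R^n$, where $Q$ is a polynomial of degree at most $r$ with $Q(0)\le0$.

\begin{lemma}\label{limits}
Every $W\in\mathcal S$ is semialgebraic. There is $A=A(n,r)$ such that, for $0<\delta\le1$, the set $W\cap\B$ is covered by at most $A\delta^{-\dim(W\cap\B)}$ balls of radius $\delta$.
\end{lemma}

\begin{proof}
After adding a point at infinity, our convergence becomes Hausdorff convergence in a sphere. The Hausdorff limits of a semialgebraic family of compact sets belong to one semialgebraic family \cite{LS}. The covering bound is uniform in such a family \cite[Chapter~5]{YC}.
\end{proof}

\begin{lemma}\label{arc}
If $0$ is a nonisolated zero of a $C^\infty$-function $g$, then the Taylor series of $g$ vanishes on some nonzero formal arc in $(\tau\R[[\tau]])^n$.
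\end{lemma}

\begin{proof}
The real Nullstellensatz for formal power series says that the series vanishing on all formal arcs annihilated by an ideal form its real radical (\cite{Merrien}; see \cite[Chapter~IV]{Ruiz}). So if there is no such arc, then for some $N$ the series $\sum x_i^{2N}$ plus a sum of squares is a multiple of the Taylor series of $g$. This gives $\sum x_i^{2N}\le C|g(x)|+O(\|x\|^\infty)$, and the zero is isolated.
\end{proof}

\section{The main result and its corollaries}\label{results}

From now on, $r\ge2$ is an integer and $s\ge r$ is an integer or $\infty$.

\begin{definition}
A nonempty compact set $\Sigma$ in some $\R^n$ is an \emph{$(r,s)$-set} if it is the zero set of a $C^s$-function $f\colon\R^n\to[0,\infty)$ satisfying \eqref{growth}.
\end{definition}

\begin{theorem}\label{main}
Let $K$ be a finite simplicial complex.
\begin{enumerate}[{\rm(i)}]
\item Let $r\le3$. Then $|K|$ is homeomorphic to an $(r,s)$-set if and only if each of its components is homeomorphic to a closed smooth manifold.
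\item Let $r\in\{4,5\}$, or let $r\ge4$ and $s=\infty$. Then $|K|$ is homeomorphic to an $(r,s)$-set if and only if $K$ has no free face.
\item Let $r\ge6$ and $s<\infty$. Then $|K|$ is homeomorphic to an $(r,s)$-set $\Sigma$. The function $f$ can be chosen semialgebraic and such that
\begin{equation}\label{gradient}
\|\nabla f(x)\|\ \ge\ c\,\dist(x,\Sigma)^5\quad\text{near }\Sigma.
\end{equation}
\end{enumerate}
\end{theorem}

We prove the obstructions first and then give the two constructions.

\subsection{The obstructions}
In this subsection $\Sigma$ is an $(r,s)$-set defined by $f$. Put $\Sigma_{q,t}:=(\Sigma-q)/t$ for $q\in\Sigma$ and $t>0$. A \emph{weak tangent} at $p$ is a limit of sets $\Sigma_{q_j,t_j}$ with $q_j\to p$ and $t_j\to0$.

\begin{lemma}\label{tangent}
\begin{enumerate}[{\rm(i)}]
\item Every weak tangent belongs to $\mathcal S$.
\item For $p\in\Sigma$, the sets $\Sigma_{p,t}$ converge to a cone $C_p$ as $t\to0$.
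\item Every nonempty locally closed set $E\subset\Sigma$ contains a point $p$ such that $\Sigma_{q,t}\to C_p$ as $t\to0$ and $q\to p$ in $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Q_j(v):=t_j^{-r}T^rf(q_j)(q_j+t_jv)$. By Taylor's formula there are $R_j\to\infty$ and $\delta_j\to0$, with $R_jt_j\to0$, such that
\[
|t_j^{-r}f(q_j+t_jv)-Q_j(v)|\le\delta_j\quad\text{for }\|v\|\le R_j.
\]
In this ball, $\{Q_j\le\delta_j\}$ contains $\Sigma_{q_j,t_j}$, and by \eqref{growth} its points lie within $(2\delta_j/c)^{1/r}$ of $\Sigma_{q_j,t_j}$. So the two sequences have the same limit.

(ii) Let $v$ be a limit of points of $\Sigma_{p,t_j}$, where $t_j\to0$, and let $\delta>0$. The semialgebraic function
\[
t\mapsto t^{-r}\min\{T^rf(p)(p+tu)\mid u\in\B_\delta(v)\}
\]
has a limit as $t\to0$. Looking along $t_j$, we see that this limit is at most $0$. Hence $\limsup_{t\to0}\dist(v,\Sigma_{p,t})\le\delta$ by \eqref{growth}. So the inner and outer limits agree.

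(iii) Fix a metric $D$ on the space of closed sets. For each $i$, the relatively closed sets
\[
E_{i,l}:=\{q\in E\mid D(\Sigma_{q,t},\Sigma_{q,t'})\le1/i\text{ for all }t,t'\le1/l\}
\]
cover $E$. By Baire's theorem, some $p$ lies, for each $i$, in the relative interior of some $E_{i,l}$. Since $q\mapsto\Sigma_{q,1/l}$ is continuous, $p$ has the required property.
\end{proof}

\begin{lemma}\label{dimension}
Let $M$ be an open subset of $\Sigma$ which is a topological $k$-manifold, possibly with boundary. Then all weak tangents at points of $M$ have dimension at most $k$, and compact subsets of $M$ have upper box dimension at most $k$.
\end{lemma}

\begin{proof}
Let $m$ be the largest dimension of these weak tangents; we may assume $m\ge1$. Let $E$ be the set of points of $M$ at which some weak tangent is an $m$-plane. By diagonal arguments, $E$ is closed in $M$ and contains every point of $M$ that has an $m$-dimensional weak tangent (blow up that tangent at a regular point). Choose $p\in E$ as in Lemma~\ref{tangent}(iii). We claim that
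\begin{equation}\label{claim}
\Sigma_{q_j,t_j}\to V\quad\Longrightarrow\quad(E-q_j)/t_j\to V
\end{equation}
whenever $q_j\to p$, $t_j\to0$ and $V$ is an $m$-plane.

Call a set \emph{thick} if its closed $\delta$-neighbourhood contains a flat $m$-disc of radius $1/2$ centred at $0$. By Lemma~\ref{limits}, we can fix $\delta>0$ so small that every thick $W\in\mathcal S$ has $\dim(W\cap\B)\ge m$. There is $\rho>0$ with the following property: if $\Sigma_{q,t}$ is thick and $\|q-p\|+4t\le\rho$, then some $\Sigma_{q',t'}$ with $\|q'-q\|\le2t$ and $t'\le t/2$ is thick. Indeed, a sequence of counterexamples with $\rho\to0$ would subconverge to a thick weak tangent $W$ at $p$. This $W$ is a smooth $m$-manifold near some point of $\B$. Rescaling at that point by a fixed factor gives the required pairs $(q',t')$, a contradiction.

The new pair again satisfies $\|q'-p\|+4t'\le\rho$, so we can iterate. The centres converge to a point with a thick weak tangent, whence $\dist(q,E)\le4t$. In \eqref{claim}, take $v\in V$ and $q_j'\in\Sigma$ with $(q_j'-q_j)/t_j\to v$. For each $\lambda>0$, the set $\Sigma_{q_j',\lambda t_j}$ is eventually thick. So $\dist(q_j',E)=o(t_j)$, which proves \eqref{claim}.

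Since $p\in E$, some sequence as in \eqref{claim} exists, and by \eqref{claim} its centres can be moved into $E$. Hence $C_p=V$. Applying \eqref{claim} again, we get $(E-q)/t\to V$ as $t\to0$ and $q\to p$ in $E$. Thus the orthogonal projection $\pi$ onto $V$ is bi-Lipschitz on a compact neighbourhood $E'$ of $p$ in $E$. Moreover, $\pi(E')$ is a neighbourhood of $\pi(p)$ in $V$. For if $z\notin\pi(E')$ is close to $\pi(p)$, and $\pi(q)$ is a nearest point of $\pi(E')$, at distance $t$, then $E'$ contains a point $q+z-\pi(q)+o(t)$, whose projection is nearer. So $M$ contains an $m$-cell, and $m\le k$.

Finally, let $X\subset M$ be compact and $0<\lambda<1/4$. By compactness and Lemma~\ref{limits}, for all $q\in X$ and all small $t$, the set $X\cap\B_t(q)$ is covered by $A\lambda^{-k}$ balls of radius $4\lambda t$ centred in $X$. By iteration, the upper box dimension of $X$ is at most $\log(A\lambda^{-k})/\log(1/(4\lambda))$. Let $\lambda\to0$.
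\end{proof}

\begin{lemma}\label{half}
Suppose that the manifold $M$ in Lemma~\ref{dimension} has nonempty boundary $U$. Then there are $p\in U$ and orthonormal coordinates on $\R^n=\R^{k-1}\times(\R\times\R^{n-k})$, centred at $p$, such that:
\begin{enumerate}[{\rm(i)}]
\item $C_p=\R^{k-1}\times[0,\infty)\times\{0\}$;
\item near $p$, the set $U$ is the graph of a Lipschitz map $a$ defined near $0\in\R^{k-1}$, and every point of $\Sigma$ has the form $(u,a(u)+(t,y))$ with $\|y\|\le t/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p$ from Lemma~\ref{tangent}(iii) with $E=U$. Let $L$ be the linear space $\{v\mid C_p+v=C_p\}$, and let $\pi$ be the orthogonal projection onto it. If distinct points $q,q'\in U$ tend to $p$ and $t=\|q-q'\|$, then both $\Sigma_{q,t}$ and its translate $\Sigma_{q',t}$ tend to $C_p$. So the limits of $(q'-q)/t$ lie in $L$, and $\pi$ is bi-Lipschitz on $U$ near $p$. Therefore
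\[
k-1\le\dim L\le\dim C_p\le k.
\]
Note also that $p$ has arbitrarily small open neighbourhoods $N$ in $M$ with $N\setminus U$ connected.

Suppose that $\dim L=k$, so that $C_p=L$. Then $\pi(x)\ne\pi(q)$ for distinct $x\in\Sigma$ and $q\in U$ near $p$. Project a small neighbourhood of $p$ in $U$, intersect it with a much smaller open ball $D\subset L$ about $\pi(p)$, and let $H$ be the component of $\pi(p)$. This is a connected $(k-1)$-manifold, closed in $D$. By the Jordan--Brouwer theorem, $D\setminus H$ has two components, and both accumulate at $\pi(p)$. For small $N$, the set $\pi(N\setminus U)$ lies in one of them. Take $z$ in the other, close to $\pi(p)$, and let $\pi(q)$ be a nearest point of $H$, at distance $t$. Then $N$ contains a point $x=q+z-\pi(q)+o(t)$, and $\pi(x)$ lies in the component of $z$. This is impossible, since $N\setminus U$ is dense in $N$.

Hence $\dim L=k-1$. By invariance of domain, $U$ is near $p$ the graph of a Lipschitz map $a$ from an open subset of $L$ to $L^\perp$. The semialgebraic cone $C_p\cap L^\perp$ has dimension at most one, so it contains finitely many unit vectors. By the choice of $p$ and the Lipschitz property of $a$, these are exactly the cluster values of
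\[
\frac{v-a(u)}{\|v-a(u)\|}\quad\text{as }(u,v)\to p\text{ in }\Sigma\setminus U.
\]
The cluster set is nonempty and connected, because the sets $N\setminus U$ are. So it is a single vector, and both assertions follow.
\end{proof}

\begin{lemma}\label{low}
If $r\le3$, then $\Sigma$ is a $C^1$-submanifold near each of its points. If $r\le5$, then $C_p=-C_p$ for all $p\in\Sigma$.
\end{lemma}

\begin{proof}
We use the standard reduction to the kernel of the Hessian (compare \cite{DDJ}). Let $p=0$ and write $x=(w,z)$, with $w$ in this kernel and $z$ orthogonal to it. The equation $\nabla_zf=0$ defines a $C^{r-1}$-map $z=\zeta(w)$ with $D\zeta(0)=0$. The function $g(w):=f(w,\zeta(w))$ is of class $C^r$, since $\nabla g(w)=\nabla_wf(w,\zeta(w))$. Near $0$, the set $\Sigma$ is the graph of $\zeta$ over $Z:=g^{-1}(0)$, and $g\ge c\,\dist(\cdot,Z)^r$. The derivatives of $g$ at $0$ vanish up to order two. Since $g\ge0$, they vanish up to order three when $r\ge3$.

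If $r=2$, expansion at a nearest point of $Z$ gives $g(w)=o(\dist(w,Z)^2)$ as $w\to0$. So $Z$ is a neighbourhood of $0$.

If $r=3$, put $b:=16/c$ and $\omega:=1/(40b)$. For $q\in Z$ and $h$, both small,
\[
\big|g(q+h)-\tfrac12\langle\nabla^2g(q)h,h\rangle\big|\le\omega\|h\|^3.
\]
Suppose that the positive semidefinite matrix $\nabla^2g(q)$ has an eigenvalue $\lambda>0$, with unit eigenvector $e$. Put $t:=b\lambda$, which is small when $q$ is. On $\B_{t/2}(q+te)$ we have $g\ge\lambda t^2/8-4\omega t^3>0$. Hence $ct^3/8\le g(q+te)\le t^3/b$, a contradiction. So $\nabla^2g=0$ on $Z$ near $0$, and $g\le\omega\dist(\cdot,Z)^3$. As $\omega<c$, the set $Z$ is again a neighbourhood of $0$.

If $r\in\{4,5\}$, let $g_j$ be the homogeneous Taylor terms of $g$. Suppose that $g_4(w)=0$. For $r=5$ we get $g_5(\pm w)\ge0$, so $g_5(w)=0$. In both cases $g(tw)=o(t^r)$, and $\dist(tw,Z)=o(t)$. Conversely, $g_4$ vanishes on the tangent cone of $Z$. Thus $C_p=\{g_4=0\}\times\{0\}$, which is symmetric.
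\end{proof}

For larger $r$ a tangent cone can be a half-space, as at a cusp. We show that if $f$ is smooth, then a second sheet must be present.

\begin{lemma}\label{boundary}
If $r\le5$ or $s=\infty$, then no open subset of $\Sigma$ is a topological manifold with nonempty boundary.
\end{lemma}

\begin{proof}
For $r\le5$, compare Lemmas~\ref{half} and~\ref{low}. Let $s=\infty$ and suppose that we are in the situation of Lemma~\ref{half}. We use $(u,t,y)$ as bi-Lipschitz coordinates and put
\[
F(u,t,y):=f(u,a(u)+(t,y)).
\]
This function is Lipschitz, is smooth in $(t,y)$, and satisfies \eqref{growth} locally. Also $U=\{t=0,\ y=0\}$. If $k=1$, the variable $u$ is absent.

\emph{Step 1: two branches in each slice.} Fix a small $u$. Using a half-space chart, push a small closed ball about $(u,0,0)$ in $U$ slightly into $M\setminus U$. By Brouwer's theorem, the pushed ball still meets the slice of $u$. So $0$ is a nonisolated zero of $F(u,\cdot,\cdot)$, and Lemma~\ref{arc} gives a formal arc $(t(\tau),y(\tau))$.

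A smooth arc with this expansion lies within $O(|\tau|^\infty)$ of $\Sigma$. Thus $\|y(\tau)\|\le t(\tau)/2+O(|\tau|^\infty)$ for both signs of $\tau$, and after reparametrization $t=\tau^{2j}$. Choose the arc with $j$ minimal. Then $y(\tau)$ is not a series in $\tau^2$. Substituting $\tau=\pm t^{1/(2j)}$, we obtain maps $\gamma^\pm$ and a positive integer $\kappa$, all depending on $u$, such that for small $t>0$,
\begin{equation}\label{branches}
F(u,t,\gamma^\pm(t))=O(t^\infty),\quad\|\gamma^\pm(t)\|\le\tfrac23t,\quad\|\gamma^+(t)-\gamma^-(t)\|\ge t^\kappa.
\end{equation}

\emph{Step 2: an alternative.} Put $N:=2r(\kappa+3)$. We claim that one of the following holds.
\begin{enumerate}[(A)]
\item For all small $t>0$, the set $\{y\in t\B\mid F(u,t,y)\le3t^N\}$ contains a connected set of diameter at least $t^{\kappa+2}$.
\item There are rationals $\kappa<\alpha<\beta$ and $N<\mu<\nu$ with the following property. Put
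\begin{align*}
X_{u,t}&:=\{y\in t\B\mid F(u,t,y)<t^\mu\},\\
X'_{u,t}&:=\{y\in t\B\mid F(u,t,y)\le t^\nu\}.
\end{align*}
For all small $t>0$, no two points of $X_{u,t}$ have distance in $(t^\beta,t^\alpha)$, and every point of $X_{u,t}$ is within $t^\beta$ of $X'_{u,t}$.
\end{enumerate}
Let $P$ be the Taylor polynomial of degree $N+1$ of $F(u,\cdot,\cdot)$ at $0$, so that $F-P=O(t^{N+2})$ for $\|y\|\le t$. By Hardt's theorem, for small $t$ the components of $\{y\in t\B\mid P(t,y)\le2t^N\}$ form finitely many semialgebraic families. If (A) fails, their diameters are all eventually less than $t^{\kappa+2}$.

In that case choose $[\alpha,\beta]\subset(\kappa,\kappa+1)$ avoiding the orders in $t$ of the distances between components. Choose $[\mu,\nu]\subset(N,N+1)$ avoiding the orders of the minima of $P$ on the components. The components cover $X_{u,t}$, so the first choice gives the first property in (B). By the second choice, each component eventually either misses $X_{u,t}$ or meets $X'_{u,t}$. This proves (B).

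Record for each $u$ the alternative, its exponents, and a rational $t_0>0$ below which it holds. There are countably many possible records. By Baire's theorem, one record is shared by a set $G$ that is dense in an open ball $D$ of parameters $u$.

\emph{Step 3: the record is not of type {\rm(A)}.} Suppose it is. For small $h>0$ put $\delta:=h^{N/r}$. Up to constant factors, we can choose $\delta^{1-k}$ values $u\in G\cap D$, then $h/\delta$ values $t\in[h/2,h]$, and then $h^{\kappa+2}/\delta$ points $y$ in each connected set, all choices being $\delta$-separated. We obtain at least a constant times $\delta^{-k-1/2}$ points which are $\delta$-separated and, by \eqref{growth}, lie within $O(\delta)$ of $\Sigma$. This contradicts Lemma~\ref{dimension}.

\emph{Step 4: the record is not of type {\rm(B)}.} Suppose it is. By continuity and compactness, both properties in (B) extend from $G\cap D$ to $D$. Decrease $t_0$ so that $2t^\beta<t^\alpha$ for $t<t_0$. Then $\|y-y'\|\le t^\beta$ is an equivalence relation on $X_{u,t}$. It has finitely many classes, and each meets $X'_{u,t}$.

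These classes form a covering space of $D\times(0,t_0)$. Indeed, let $t_1v_1,\dots,t_1v_l$ represent the classes over $(u_1,t_1)$. For nearby $(u,t)$, the points $tv_i$ lie in $X_{u,t}$ and are inequivalent. Every point of $X'_{u,t}$ is close to $X'_{u_1,t_1}$, so it is at distance less than $t^\alpha$ from some $tv_i$. Thus the $tv_i$ represent all classes, and the class of $tv_i$ is cut out by the open condition $\|y-tv_i\|<t^\alpha$.

The base is contractible, so the covering is trivial. Hence inequivalent points of a fibre lie in different components of
\[
X:=\{(u,t,y)\mid u\in D,\ 0<t<t_0,\ y\in X_{u,t}\}.
\]
Take $u\in G\cap D$ and $t$ small. By \eqref{branches}, the points $(u,t,\gamma^\pm(t))$ lie in different components of $X$. Each is joined to $\Sigma$ by a segment of length $O(t^\infty)$, and these segments lie in $X$. But $(u,0,0)$ has a neighbourhood in $M$ whose part outside $U$ is connected and contained in $X$. This is a contradiction.
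\end{proof}

\subsection{Smooth functions with growth of order four}
Let $d:=\dim K$. A \emph{label} is a pair $(j,\varepsilon)$ of a \emph{colour} $j\in\{0,\dots,d\}$ and a \emph{sign} $\varepsilon=\pm1$. A \emph{type} is a nonempty set of labels with distinct colours. For $1\le k\le d$ put $I_k:=\{(0,+),\dots,(k-1,+)\}$.

A \emph{labelled complex} has a label on each vertex, such that every maximal $k$-simplex has the colours $0,\dots,k$. We identify simplices with their vertex sets, so each simplex has a type. Two simplices are \emph{compatible} if their union is a simplex. Distinct simplices with the same colours are incompatible.

Let $k(\eta)$ be the largest dimension of a simplex containing $\eta$. Call $\eta$ \emph{full} if every type with colours $0,\dots,k(\eta)$ that extends the type of $\eta$ is the type of a simplex containing $\eta$. Otherwise call $\eta$ a \emph{fold}, or a \emph{$k$-fold} if $k=k(\eta)$.

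\begin{lemma}\label{labels}
If $K$ has no free face, then $|K|$ is homeomorphic to the polyhedron of a labelled complex $\mathcal T$ with the following properties.
\begin{enumerate}[{\rm(i)}]
\item Every $k$-fold $\tau$ has type $I_k$ and lies in at least two $k$-simplices $\tau\cup\{v\}$. All these vertices $v$ have the same sign $\varepsilon_\tau$.
\item Let $\eta$ be a proper face of a $k$-fold. Then $\eta$ lies in $k$-folds $\tau$ with both values of $\varepsilon_\tau$. If $\eta$ lies in a full simplex of type $I_k$, then it lies in such a simplex $\tau'$ with $k(\tau')=k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a $(k-1)$-cell a \emph{wall} if it lies in a $k$-cell but in no $(k+1)$-cell. By assumption, every wall of $K$ lies in at least two $k$-simplices.

For each wall $F$ of $K$, choose one such simplex $G$. Insert in $G$ three cells $F_1,F_2,F_3$, namely the cones over $\partial F$ from three successive interior points of the segment joining the barycentres of $F$ and $G$. (If $k=1$, they are these three points.) They cut off three $k$-cells, bounded by $F\cup F_1$, $F_1\cup F_2$ and $F_2\cup F_3$. The result is a regular cell complex whose walls are the cells $F$ and $F_i$.

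Orient the maximal simplices of $K$ arbitrarily. Give their pieces the inherited orientations, but reverse each cell bounded by $F_2\cup F_3$. Then the two cells at $F_1$ induce opposite orientations on it. The two cells at $F_2$ induce the same orientation, and so do those at $F_3$.

Pass to the barycentric subdivision, whose simplices are chains of cells, and label a $j$-cell by $(j,+)$. Call a maximal chain $G_0<\dots<G_k$ \emph{even} if this order of the vertices gives the orientation of $G_k$, and \emph{odd} otherwise; isolated vertices are even. For each $j<k$ there is exactly one other choice of $G_j$, and it changes the parity.

Replace each odd simplex $\{v_0,\dots,v_k\}$ as follows. Add vertices $v_j^-$ with labels $(j,-)$, take the boundary of the cross-polytope with opposite pairs $v_j,v_j^-$, and remove the facet $\{v_0,\dots,v_k\}$. What remains is a $k$-ball with the same boundary as the odd simplex. Let $\mathcal T$ be the resulting complex. An even chain supplies the type with all signs positive, and an odd chain supplies all other types with its colours.

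Simplices containing a vertex $v_j^-$ are full, and so are maximal simplices. A chain $\eta$ that misses a colour $j<k(\eta)$ lies in chains of dimension $k(\eta)$ of both parities, so it is full too. The remaining simplices are the chains $G_0<\dots<G_{k-1}$ ending in a wall. Each $k$-cell at this wall contributes one $k$-simplex, whose last sign is given by the parity. So such a chain is a fold exactly when all these cells induce the same orientation on the wall. This proves (i).

For (ii), let $\eta$ be a proper face of a fold $G_0<\dots<G_{k-1}$. If $\eta$ contains $G_{k-1}$, then all simplices of type $I_k$ containing $\eta$ are folds. Changing some $G_j\notin\eta$ gives a fold of the opposite sign. If $\eta$ does not contain $G_{k-1}$, replace this cell by the associated $F_1,F_2,F_3$, which have the same boundary. The first replacement gives a full simplex $\tau'$ with $k(\tau')=k$. The other two give folds. Their signs are opposite, as one sees by appending the cell bounded by $F_2\cup F_3$.
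\end{proof}

The labels define a map from $|\mathcal T|$ to a sphere. We separate its sheets by flat functions and open its folds by square roots.

\begin{lemma}\label{four}
If $K$ has no free face, then $|K|$ is homeomorphic to a $(4,\infty)$-set.
\end{lemma}

\begin{proof}
\emph{The set.} Take $\mathcal T$ from Lemma~\ref{labels}. Note that a simplex contains at most one fold. For each fold $\tau$, assign signs $\lambda(\tau,v)=\pm1$ to the simplices $\tau\cup\{v\}$ so that both signs occur.

For a type $I$ and $x=(x_0,\dots,x_d)$, put
\[
\varphi_I(x):=\Big(\sum_{(j,\varepsilon)\in I}e^{1/|x_j|}\Big)^{-1}\quad\text{if }\varepsilon x_j>0\text{ for all }(j,\varepsilon)\in I,
\]
and $\varphi_I(x):=0$ otherwise. This function is smooth, since each of its derivatives is bounded by $e^{-1/\mu}$ times a polynomial in $1/\mu$, where $\mu$ is the least of these $|x_j|$. With $\varphi$ as in Example~\ref{first},
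\[
\varphi_I(x)\ \le\ \min_{(j,\varepsilon)\in I}\varphi(\varepsilon x_j)\ \le\ (d+1)\varphi_I(x).
\]
Write $\varphi_\eta$ for $\varphi_I$ when $\eta$ has type $I$, and put $\psi_k:=\varphi_{I_k}$.

For a simplex $\sigma$, let $S_\sigma$ be the set of unit vectors $x$ with $\varepsilon x_j\ge0$ for the labels of $\sigma$ and $x_j=0$ for the other colours. It is a spherical copy of $\sigma$. Introduce variables $y_\eta$ for all simplices $\eta$, $w_k$ for $1\le k\le d$, and $z_\tau$ for all folds $\tau$. Define $\Phi_\sigma(x):=(x,y,w,z)$ by
\begin{align*}
y_\eta&=\varphi_\eta(x)^2&&\text{if }\eta\subset\sigma,\\
w_k&=\psi_k(x)&&\text{if $\sigma$ contains a $k$-fold},\\
z_\tau&=\lambda(\tau,v)\psi_k(x)\sqrt{|x_k|}&&\text{if $\tau$ is a $k$-fold and }\sigma=\tau\cup\{v\}\ne\tau,
\end{align*}
with all other components of $y,w,z$ equal to zero. The maps $\Phi_\sigma|_{S_\sigma}$ agree on common faces. Together they embed $|\mathcal T|$, because the smallest simplex containing a point is $\{v\mid y_v>0\}$. Let $\Sigma$ be the image.

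\emph{The function.} Let $f$ be the sum of the squares of the following smooth functions:
\begin{enumerate}[(E1)]
\item $\|x\|^2-1$;
\item $\sum_{\eta\text{ of type }I}y_\eta-\varphi_I(x)^2$, for every type $I$;
\item $\sum_\tau\varepsilon_\tau z_\tau^2-x_kw_k^2$, for every $k$;
\item $\sum_{\tau,v}\lambda(\tau,v)y_vz_\tau-w_k\varphi(|x_k|)^2\sqrt{|x_k|}$, for every $k$;
\item all those products of two of the functions $x_j$, $y_\eta$, $z_\tau$, $w_k$, $w_k-\psi_k(x)$ that vanish identically on $\Sigma$.
\end{enumerate}
In (E3) and (E4), $\tau$ runs over the $k$-folds. Substitution of $\Phi_\sigma$ shows that $f=0$ on $\Sigma$.

It suffices to prove, for small $\delta>0$ and all $\xi=(x,y,w,z)$, that
\[
f(\xi)\le\delta^4\quad\Longrightarrow\quad\dist(\xi,\Sigma)=O(\delta),
\]
with constants depending only on $\mathcal T$. At such a point all the listed functions have modulus at most $\delta^2$. We use (E5) in the following form: if one factor has modulus greater than $\delta$, then the other has modulus less than $\delta$. For instance, at most one $|z_\tau|$ exceeds $\delta$.

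\emph{The variables $y$.} Fix a large constant $R$, depending only on $\mathcal T$, and put
\[
I:=\{(j,\sgn x_j)\mid\varphi(|x_j|)^2\ge R\delta\}.
\]
This set is nonempty by (E1), and $\varphi_I^2\ge R\delta/(d+1)^2\ge\delta$. By (E2), some simplex $\eta$ of type $I$ has $y_\eta>\delta$. Consider any simplex $\eta'$.
\begin{itemize}
\item If $\eta'$ is incompatible with $\eta$, then $|y_{\eta'}|<\delta$.
\item If $\eta'\subset\eta$, then the other simplices of its type are incompatible with $\eta$. So $y_{\eta'}=\varphi_{\eta'}^2+O(\delta)$, with a constant independent of $R$. In particular $y_v\ge R\delta/2$ for $v\in\eta$.
\item In the remaining case, $\eta'$ has a colour not occurring in $I$, so $\varphi_{\eta'}^2<R\delta$. At most one variable of this type exceeds $\delta$ in modulus, and (E2) gives $y_{\eta'}=O(\delta)$.
\end{itemize}
Hence, for every $\sigma\supset\eta$, the $y$-components of $\xi$ and $\Phi_\sigma(x)$ differ by $O(\delta)$.

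Say that $\sigma$ \emph{fits} if $\sigma\supset\eta$, if $\varepsilon x_j\ge0$ for its labels, and if $x_j=O(\delta)$ for the other colours. Deleting those other coordinates and normalizing then gives $x'\in S_\sigma$. The remaining coordinates change by a factor $1+O(\delta)$, so $\Phi_\sigma(x')=\Phi_\sigma(x)+O(\delta)$. It remains to find a fitting $\sigma$ for which $\Phi_\sigma(x)$ also has the components $w,z$ of $\xi$, up to $O(\delta)$.

\emph{Case 1: $|w_k|\le\delta$ for all $k$.} Then $z=O(\delta)$ by (E3). Put $k:=k(\eta)$, so that $|x_j|<\delta$ for $j>k$ by (E5). The simplex $\eta$ is full. Otherwise $y_\eta(w_k-\psi_k)$ occurs in (E5), giving $\psi_k\le2\delta$, whereas $\psi_k^2=\varphi_I^2\ge\delta$. So there is a fitting $k$-simplex $\sigma$. We are done if it contains no fold or if $\psi_k(x)\le2\delta$.

Otherwise $\sigma$ contains a $k$-fold $\tau$, and $|w_k-\psi_k|>\delta$. So $y_\eta(w_k-\psi_k)$ does not vanish identically on $\Sigma$. This means that $\eta$ is compatible with a full simplex $\tau'$ of type $I_k$. If $\eta$ has colour $k$, replace $\sigma$ by $\eta\cup\tau'$. If not, then $\eta\subsetneq\tau$ and $\eta\subset\tau'$. By Lemma~\ref{labels}(ii) we may assume $k(\tau')=k$, and we extend $\tau'$ according to the sign of $x_k$. Either way we obtain a fitting simplex containing no fold.

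\emph{Case 2: $|w_k|>\delta$ for some $k$.} By (E5), $|w_k-\psi_k|<\delta$. So $w_k>0$ and $\psi_k>0$, whence $x_0,\dots,x_{k-1}>0$. Again by (E5), the other $w_j$, the $x_j$ with $j>k$, and the $z_\tau$ with $k(\tau)\ne k$ are $O(\delta)$, and $\eta$ is compatible with some $k$-fold.

Suppose first that $|z_\tau|<R\delta$ for all $\tau$. Then $\psi_k\sqrt{|x_k|}=O(\delta)$ by (E3), so any fitting simplex containing a $k$-fold will do. Let $\tau$ be a $k$-fold compatible with $\eta$.
\begin{itemize}
\item If $\eta\not\subset\tau$, take $\sigma=\eta\cup\tau$.
\item If $\eta\subsetneq\tau$, use Lemma~\ref{labels}(ii) to arrange $\varepsilon_\tau x_k\ge0$, and take any $k$-simplex containing $\tau$.
\item If $\eta=\tau$, then $\psi_k^2\ge\delta$. So $x_k=O(\delta)$, and we take $\sigma=\tau$.
\end{itemize}

Suppose finally that $|z_\tau|\ge R\delta$ for some $k$-fold $\tau$. Then $\tau$ is compatible with $\eta$, and (E3) gives
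\[
\varepsilon_\tau x_k>0,\qquad|z_\tau|=\psi_k\sqrt{|x_k|}+O(\delta).
\]
If $\eta\subset\tau$, take $\sigma=\tau\cup\{v\}$ with $\lambda(\tau,v)z_\tau>0$. Otherwise take $\sigma=\eta\cup\tau=\tau\cup\{v\}$, where $v\in\eta$. The term of (E4) indexed by $(\tau,v)$ has modulus at least $R^2\delta^2/2$. Every other term of the sum is at most $2/R$ times as large. The whole sum is at least $-\delta^2$, since $w_k>0$. Hence $\lambda(\tau,v)z_\tau>0$ here too, and the proof is complete.
\end{proof}

\subsection{Finitely smooth functions with growth of order six}
We iterate the cusp of Example~\ref{first}(ii), so that the only nonsmooth term has very high order. Fix $m\ge2$ and put $\kappa_j:=j-1+3\cdot2^{-j}$ for $j\ge1$. These numbers increase, $\kappa_1=3/2$, and
\begin{equation}\label{weights}
2\kappa_{j+1}=j+1+\kappa_j,\qquad\kappa_{j+1}\le j+1,\qquad2j+1\le3\kappa_j.
\end{equation}
For $(x,y)\in\R\times\R^m$, let $h:=e_0^2+\dots+e_m^2$, where
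\begin{align*}
e_0&:=y_1^2-x^3,\\
e_j&:=y_{j+1}^2-x^{j+1}y_j\quad(1\le j<m),\\
e_m&:=x^{m+1}(|x|^{\kappa_m}-y_m).
\end{align*}
This function is semialgebraic. It is of class $C^{3m+1}$, since $2m+2+\kappa_m>3m+1$. Its zero set is
\[
\Gamma:=\{(x,x^{\kappa_1},\dots,x^{\kappa_m})\mid x\ge0\}.
\]

\begin{lemma}\label{ray}
There is $c>0$ such that, near the origin,
\[
\sgn(x)\,\partial_xh+\kappa_m\|\nabla_yh\|\ \ge\ c\,\dist((x,y),\Gamma)^5.
\]
\end{lemma}

\begin{proof}
If $\|y\|\ge|x|$, then $\partial_{y_j}h=4y_j^3+O(\|y\|^4)$ and $\partial_xh=O(\|y\|^4)$, which suffices.

Let $\|y\|<|x|$. Each $e_j$ is positively homogeneous of degree at least three for the weights $(1,\kappa_1,\dots,\kappa_m)$. By Euler's identity, the left-hand side is at least $6h/|x|$. So it is enough to show that the distance is $O(\delta)$, where $\delta:=(h/|x|)^{1/5}\le1$. For $x<0$ this follows from $h\ge x^6$.

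For $x>0$ we have $|e_j|\le\delta^2$, and we prove by induction that $y_j=x^{\kappa_j}+O(\delta)$. The bound on $e_{j-1}$, the induction hypothesis and \eqref{weights} give
\[
|y_j^2-x^{2\kappa_j}|\le\delta^2+O(\delta x^{\kappa_j}).
\]
Hence $|y_j|=x^{\kappa_j}+O(\delta)$. It remains to show that $x^{\kappa_j}=O(\delta)$ when $y_j<0$. This is clear if $|y_j|\le x^{\kappa_j}/2$. Otherwise $e_j\ge x^{j+1+\kappa_j}/2$, also when $j=m$. Then $4\delta^5\ge x^{2j+1+2\kappa_j}\ge x^{5\kappa_j}$ by \eqref{weights}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Necessity follows from Lemma~\ref{low}, since $C^1$-manifolds are smoothable. For the converse, embed the manifolds disjointly and take $f=\dist(\cdot,\Sigma)^2$ near the image.

(ii) This follows from Lemmas~\ref{boundary} and~\ref{four}.

(iii) Replace $K$ by its barycentric subdivision, so that pairwise adjacent vertices span a simplex. Write $i\not\sim j$ for distinct nonadjacent vertices, and put $\ell:=\sum_ix_i-1$. Then
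\[
|K|=\{x\mid x_i\ge0,\ \ell=0,\ x_ix_j=0\text{ for }i\not\sim j\}.
\]
Choose $m\ge2$ with $3m+1\ge s$, take variables $y^i\in\R^m$, and define
\[
f:=\sum_ih(x_i,y^i)+\sum_{i\not\sim j,\ i<j}x_i^2x_j^2+\ell^2.
\]
Its zero set $\Sigma$ is the graph of a Lipschitz map on $|K|$.

We prove \eqref{gradient} near a point $p\in\Sigma$. Put $g:=\|\nabla f\|$, $\rho_i:=\dist((x_i,y^i),\Gamma)$ and $q_i:=\sum_{j\not\sim i}x_j^2$. Then
\[
\partial_{x_i}f=\partial_xh(x_i,y^i)+2x_iq_i+2\ell,\qquad\nabla_{y^i}f=\nabla_yh(x_i,y^i).
\]
If $x_i(p)=0$, Lemma~\ref{ray} gives
\begin{equation}\label{zero}
\rho_i^5+|x_i|q_i=O(g+|\ell|).
\end{equation}
If $x_i(p)>0$, the Jacobian of $(e_0,\dots,e_{m-1})$ in $y^i$ is triangular and invertible at $p$. So $\nabla_y^2h$ is positive definite there. It follows that $\rho_i=O(g)$ and $\partial_xh(x_i,y^i)=O(g)$, whence
\begin{equation}\label{positive}
x_iq_i+\ell=O(g).
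\end{equation}

Fix $v$ with $x_v(p)>0$. For $j\not\sim v$ we have $x_j(p)=0$ and $q_j\ge x_v^2$, so $x_j=O(g+|\ell|)$ by \eqref{zero}. Thus $q_v=O((g+|\ell|)^2)$, and \eqref{positive} yields $\ell=O(g)$. Consequently $\rho_i=O(g^{1/5})$ for all $i$, and $\min\{|x_i|,|x_j|\}=O(g^{1/3})$ for $i\not\sim j$.

Replace by zero every $x_i\le Cg^{1/5}$, with $C$ large, and normalize the sum to one. This gives a point of $|K|$, and the point of $\Sigma$ above it is at distance $O(g^{1/5})$ from the given point. By compactness, \eqref{gradient} follows. Finally, \eqref{gradient} implies \eqref{growth} with exponent six by Ekeland's principle, as shown in the proof of \cite[Theorem~3.2, (iii)$\Rightarrow$(ii)]{Pham}. So \eqref{growth} holds for all $r\ge6$.
\end{proof}

\subsection{Consequences}

\begin{remark}\label{stability}
(i) For a nonnegative $C^r$-function with zero set $\Sigma$, the equivalence of stability and \eqref{growth} near $\overline x\in\Sigma$ can be seen directly. An admissible perturbation is $o(\dist(x,\Sigma)^r)$, so \eqref{growth} is sufficient. If it fails, take $x_j\to\overline x$ with $\rho_j:=\dist(x_j,\Sigma)>0$, $f(x_j)=o(\rho_j^r)$ and $\rho_{j+1}<\rho_j/4$. Let $\chi$ be a smooth function supported in $\frac12\B$ with $\chi(0)=1$. Then $-2\sum_jf(x_j)\chi((x-x_j)/\rho_j)$ is admissible and destroys the minimum.

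(ii) Theorem~3.2 of \cite{Pham} also lists $\|\nabla f\|\ge c\,\dist(\cdot,\Sigma)^{r-1}$ as an equivalent condition. At nonisolated minima this condition can be strictly stronger. The function $(y^2-x^4)^2$ satisfies \eqref{growth} with $r=4$, and its critical set is $\Sigma$. But at $(x,0)$ its gradient has norm $8|x|^7$, while the cube of the distance is of order $x^6$. Our obstructions assume only the weaker condition \eqref{growth}. The functions in Theorem~\ref{main}(iii) satisfy all five conditions listed in \cite{Pham}. We assert no gradient inequality for the functions of Lemma~\ref{four}.
\end{remark}

A finitely generated ideal of $C^\infty(\R^n)$ is a \emph{{\L}ojasiewicz ideal} if the sum of the squares of its generators satisfies an inequality of the form \eqref{growth} on each compact set. Theorem~\ref{main}(ii) thus gives the following complement to Thom's theorem.

\begin{corollary}
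A compact polyhedron $|K|$ is homeomorphic to the zero set of a {\L}ojasiewicz ideal on some $\R^n$ if and only if $K$ has no free face. In that case the exponent four can be achieved.
\end{corollary}

The next corollary shows that, without the constancy assumption in \cite[Corollary~3.4]{Pham}, a stable set of minimum points need not have even a topological polynomial model.

\begin{corollary}
For $r\le3$, every $(r,s)$-set is locally homeomorphic to an algebraic set. For every $r\ge4$ and $s\ge r$, some $(r,s)$-set has a germ that is not homeomorphic to any germ of a real analytic set. For $r\ge6$ and $s<\infty$, one may require \eqref{gradient} as well.
\end{corollary}

\begin{proof}
The first assertion follows from Lemma~\ref{low}. For the others, apply Theorem~\ref{main} to the graph made of three arcs with common endpoints. It has no free face. It has points with three half-branches, whereas an analytic curve always has an even number \cite{Sullivan}.
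\end{proof}

\begin{example}
(i) The suspension of the real projective plane, the dunce hat, and any closed PL manifold that is not homeomorphic to a smooth one all have least possible order $r=4$. This order is attained by $C^\infty$-functions.

(ii) For a closed ball of any positive dimension, the least possible order is $r=6$. It is attained in class $C^s$ for each finite $s\ge6$, with $n$ depending on $s$. No nonnegative $C^\infty$-function whose zero set is homeomorphic to such a ball satisfies \eqref{growth}, whatever the exponent.
\end{example}

\end{document}
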